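# ENTROPY ESTIMATE FOR CONSTANT COEFFICIENT DIFFERENTIAL INEQUALITIES VIA SMALL BALL PROBABILITY OF STATIONARY GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: 41A46 (60G15, 60G60, 14P10)

Keywords: metric entropy, shape constraint, differential inequality, small ball probability, semialgebraic set

**Abstract**

Let $P(\partial)$ be any nonzero differential operator with constant real coefficients on a bounded open subset of $\mathbb R^d$. Consider the functions $f$ for which $P(\partial)f$ is a non-negative measure of mass at most one, modulo solutions of $P(\partial)f=0$. Unless this class is unbounded in $L^2$, we show that its $L^2$ metric entropy has order either $V(1/\varepsilon)$ or $V(\sqrt{|\log\varepsilon|}/\varepsilon)$, where $V(t)$ is the volume of a sublevel set of Hörmander's weight $\widetilde P$. A convexity property of the sublevel sets decides between the two. The result follows from the exact order, also proved here, of the logarithmic small ball probability under the supremum norm for stationary Gaussian fields with a positive, temperate, semialgebraic spectral density.

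## 1 Introduction

Prior knowledge about an unknown function often comes as a sign condition. A regression curve increases, a density is $k$-monotone, a joint distribution function has a non-negative mixed derivative, a potential is subharmonic. Behind each of these statements is an inequality $P(\partial)f\ge0$, where $P$ is a real polynomial. The value of such knowledge to a statistician is measured by the metric entropy $\log N(\varepsilon,\mathcal M,\|\cdot\|)$ of the resulting class $\mathcal M$, where $N$ is the least number of balls of radius $\varepsilon$ that cover $\mathcal M$. One would therefore like to read the entropy off the polynomial $P$.

Gao (2008) showed that distribution functions on $[0,1]$ with an $m$-monotone density have $L^2$ entropy of order $\varepsilon^{-1/(m+1)}$. His proof uses entropy duality (Artstein et al. (2004)) and the theorem of Kuelbs and Li (1993) and Li and Linde (1999) to pass to the small ball probability of integrated Brownian motion. The same route leads from multivariate distribution functions to the Brownian sheet (Blei et al. (2007)). The small ball problem for the sheet was solved by Talagrand (1994) for $d=2$, and only recently for $d\ge3$, by Bilyk, Neumayer and Ullrich (2026). Malykhin and Temlyakov (2026) give further consequences for entropy.

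For other constraints the missing ingredient is the small ball estimate. The sharp results just mentioned use the product structure of the field. The other standard tool, strong local nondeterminism (Monrad and Rootzén (1995)), is not available in general. In this paper we obtain the estimate for every $P$ for which the problem is finite.

Let $\Omega\subset\mathbb R^d$ be a nonempty bounded open set and $P$ a nonzero real polynomial. Define

$$\mathcal M_P=\{f\in L^2(\Omega):\ P(\partial)f\text{ is a non-negative measure on }\Omega\text{ of mass at most }1\}.$$

The constraint says nothing about solutions of the homogeneous equation, so we use the seminorm

$$\|f\|_P=\inf\{\|f-h\|_{L^2(\Omega)}:\ h\in L^2(\Omega),\ P(\partial)h=0\}.$$

The answer is expressed through Hörmander's weight

$$\widetilde P(\xi)=\Big(\sum_\alpha|(\partial^\alpha P)(i\xi)|^2\Big)^{1/2}.$$

**Definition 1.1.** An *admissible weight* is an even semialgebraic function $p:\mathbb R^d\to(0,\infty)$ with $\int p^{-2}<\infty$ which is temperate, that is, for some $C$ and $L$,

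$$p(\xi+\eta)\le C(1+|\eta|)^Lp(\xi),\qquad \xi,\eta\in\mathbb R^d.\tag{1}$$

Put $\Lambda_t=\{p\le t\}$, and let $V(t)=|\Lambda_t|$ be its volume. We call $p$ *flat* if for every $\eta>0$ there is an integer $R$ with the following property: for all large $t$, apart from a subset of volume at most $\eta V(t)$, the set $\Lambda_t$ can be covered by $R$ convex sets, each of volume at most $RV(t)$. We set $\theta=0$ if $p$ is flat, and $\theta=1$ otherwise.

The function $\widetilde P$ is positive, even and semialgebraic, and it satisfies (1) by Taylor's formula. So it is admissible exactly when $\int\widetilde P^{-2}<\infty$. We shall see that for every admissible weight

$$V(t)\asymp t^a(\log t)^b,\qquad t\to\infty,\tag{2}$$

with a rational $a\in(0,2)$ and an integer $0\le b\le d-1$. Here $\asymp$ means that the ratio of the two sides stays between positive constants.

Every $P(\partial)$ has a *regular* fundamental solution $G$, that is, one for which $\widetilde P\cdot\widehat{\chi G}$ is bounded for all $\chi\in C_c^\infty$ (Hörmander (1983); Theorem 10.2.1). We take $G$ real. Our main results are the following two theorems.

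**Theorem 1.2.** If $\int\widetilde P^{-2}=\infty$, then $\mathcal M_P$ is unbounded under $\|\cdot\|_P$. Otherwise, with $V,a,b,\theta$ those of the weight $\widetilde P$, as $\varepsilon\to0^+$,

$$\log N(\varepsilon,\mathcal M_P,\|\cdot\|_P)\asymp V\Big(\frac{|\log\varepsilon|^{\theta/2}}{\varepsilon}\Big)\asymp\varepsilon^{-a}|\log\varepsilon|^{\,b+\theta a/2}.$$

In that case the same estimate holds, under the ordinary $L^2(\Omega)$ norm, for the class of mixtures $G*\mu$, where $G$ is a fixed regular fundamental solution and $\mu$ ranges over the non-negative measures on $\Omega$ of mass at most one.

**Theorem 1.3.** (i) Let $p$ be an admissible weight, $X$ the centered stationary Gaussian field with spectral density $p^{-2}$, and $T\subset\mathbb R^d$ a bounded set with nonempty interior. Then, as $\varepsilon\to0^+$,

$$-\log\mathbb P\Big(\sup_{x\in T}|X(x)|\le\varepsilon\Big)\asymp\varepsilon^{-\frac{2a}{2-a}}|\log\varepsilon|^{\frac{2b+\theta a}{2-a}}.\tag{3}$$

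(ii) Suppose $\int\widetilde P^{-2}<\infty$. Let $G$ be a regular fundamental solution and $W$ a white noise. Then (3) holds, with $p=\widetilde P$ and $T=\overline\Omega$, for the field $B_P(x)=\int_\Omega G(x-y)\,W(dy)$.

Up to constant factors, integrated Brownian motions and integrated Brownian sheets are fields of the form $B_P$. For these, (3) is known.

The volume $V$ alone does not determine the answer. In the plane, the heat operator $\partial_2-\partial_1^2$ and the Airy operator $\partial_2+\partial_1^3$ both have $V(t)\asymp t^{3/2}$. The entropy has order $\varepsilon^{-3/2}$ for the first and $\varepsilon^{-3/2}|\log\varepsilon|^{3/4}$ for the second. The theorems say that this is the only correction that can occur.

The passage from small balls to entropy follows Gao (2008). Lemma 4.1 below is the soft maximum argument of Bilyk, Neumayer and Ullrich (2026), written for stationary fields. In their setting its hypothesis is checked by counting dyadic rectangles. Most of our work consists in finding out when that hypothesis holds for a general weight (Sections 2 and 3), and in showing that there is no extra logarithm in the remaining case.

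## 2 A Characterization

Throughout, $c,C,\delta$ are positive constants that may change from line to line. Let $\mathbb B$ be the closed unit ball. An ellipsoid is a set $E=\xi+M\mathbb B$ with $M$ invertible, and $rE$ denotes its dilate about its center.

By subanalytic we mean globally subanalytic; semialgebraic sets and functions are examples. We use the following known facts. For the first two, see van den Dries and Miller (1996). The third is Theorem 1.5 of Cluckers and Miller (2013), without parameters.

**(S1)** The subanalytic class is closed under first order definitions, and in particular under suprema and infima. In a subanalytic family of sets $(A_z)$, the number of connected components of $A_z$ is bounded, and the relation "$x$ and $y$ lie in the same component of $A_z$" is subanalytic.

**(S2)** A non-negative subanalytic function of $t\ge1$ either vanishes for large $t$, or is asymptotic to $ct^r$ for some rational $r$.

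**(S3)** Let $p,u$ be positive subanalytic functions on $\mathbb R^d$. Up to a null set, $\mathbb R^d$ is a finite disjoint union of charts $\Phi(O\times(0,1)^k)$, with $O\subset\mathbb R^{d-k}$ bounded, open and subanalytic, and $\Phi$ a subanalytic diffeomorphism. On each chart, $p\circ\Phi$, $u\circ\Phi$ and $|\det\Phi'|$ are comparable to monomials with rational exponents in the last $k$ variables.

Fix an admissible weight $p$. By (1) and integrability, $p$ is bounded below and tends to infinity. So we may normalize $p\ge1$. Applying (S2) to $\inf_{|\xi|\ge r}p(\xi)$ gives

$$c(1+|\xi|)^\delta\le p(\xi)\le C(1+|\xi|)^L.\tag{4}$$

Fix $\kappa\ge2$ such that $p(\xi+\eta)\le\kappa p(\xi)$ whenever $|\eta|\le1$.

**Lemma 2.1.** (i) If $E,F$ are ellipsoids and $|E\cap F|\ge\eta|E|$, then $E\subset(C/\eta)F$.

(ii) Let $0<|\Lambda|<\infty$ and $s\ge1$. There are at most $2s$ ellipsoids $F_i$, each of volume at most $Cs^{2d}|\Lambda|$, such that every ellipsoid $E\subset\Lambda$ with $|E|\ge|\Lambda|/s$ lies in some $F_i$.

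(iii) For every subanalytic family $(A_z)$ there is $c>0$ with the following property. If $\Pi$ is a parallelepiped or an ellipsoid and $|A_z\cap\Pi|\ge\eta|\Pi|$, then $A_z$ contains an ellipsoid of volume $c\eta^d|\Pi|$.

*Proof.* (i) We may assume $E=\mathbb B$. By John's theorem, $E\cap F$ contains an ellipsoid of volume $c\eta$. Its semi-axes are at most $1$, hence at least $c\eta$. So $F$ contains a ball of radius $c\eta$ centered in $E$, and the claim follows.

(ii) Suppose $E_1,\dots,E_k$ are ellipsoids of the stated kind whose pairwise intersections have volume at most $|\Lambda|/(2s^2)$. Put $v=\sum|E_i|\ge k|\Lambda|/s$. The Cauchy–Schwarz inequality for $\sum1_{E_i}$ gives

$$v^2\le|\Lambda|\Big(v+\frac{k^2|\Lambda|}{2s^2}\Big)\le|\Lambda|v+\frac{v^2}2.$$

Hence $k\le2s$. Take such a family with $k$ maximal. Every $E$ then satisfies $|E\cap E_i|\ge|E|/(2s^2)$ for some $i$. By (i), we can take $F_i=Cs^2E_i$.

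(iii) An ellipsoid lies in a parallelepiped of comparable volume. After an affine map we may therefore assume $\Pi=[0,1]^d$. Let $A^0=A_z\cap\Pi$ and

$$A^i=\{\xi:\xi+[0,h]e_i\subset A^{i-1}\},\qquad 1\le i\le d.$$

By (S1), every line meets each $A^i$ in at most $k$ intervals, where $k$ does not depend on $z$, $h$ or the affine map. Thus $|A^{i-1}\setminus A^i|\le kh$. For $h=\eta/(2dk)$ the set $A^d$ is nonempty, so $A^0$ contains a cube of side $h$. $\square$

The next theorem describes the possible shapes of $\Lambda_t$. Roughly, its volume lies in boundedly many ellipsoids, or a fixed part of it lies in a curved set, or a fixed part is spread over logarithmically many ellipsoids of very different shapes.

**Theorem 2.2.** Relation (2) holds, and so does at least one of the following statements.

**(A)** We have $b=0$, and there is an integer $k_0$ such that, for all $t,s\ge1$, some $k_0$ ellipsoids of volume at most $Cst^a$ cover $\Lambda_t$ apart from a set of volume at most $Cs^{-\delta}t^a$.

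**(B)** There is a subanalytic family of symmetric sets $A_t\subset\Lambda_t$ such that, for large $t$, $|A_t|\ge cV(t)$ and every ellipsoid in $A_t$ has volume at most $t^{a-\delta}$.

**(C)** We have $b\ge1$, and for large $t$ the set $\Lambda_{Ct}$ contains $J\asymp(\log t)^b$ disjoint ellipsoids $\xi_j+M_j\mathbb B$ with $|\det M_j|=ct^a$ and

$$\#\{j:\|M_i^{-1}M_j\|\le D\}\le C(\log2D)^b\qquad\text{for all }i\le J,\ D\ge1.\tag{5}$$

The weight is flat in case (A), and is not flat in cases (B) and (C).

*Proof.* Define

$$u(\xi)=\sup\{|E|:\ E\text{ an ellipsoid},\ \xi\in E\subset\Lambda_{\kappa p(\xi)}\}.$$

This function is even, positive, finite and subanalytic. Apply (S3). In a chart, write the last $k$ variables as $z_i=e^{-\ell_i}$, $\ell_i>0$. Then

$$p\asymp e^{\langle\alpha,\ell\rangle},\qquad u\asymp e^{\langle\beta,\ell\rangle},$$

and after integration over $O$ the volume element is comparable to $e^{\langle\gamma,\ell\rangle}d\ell$. Here $\alpha,\beta,\gamma\in\mathbb Q^k$. Since $p\ge1$ and $\int p^{-2}<\infty$, we have $\alpha_i\ge0$ and $\gamma_i<2\alpha_i$. In particular, $\gamma_i<0$ when $\alpha_i=0$.

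If all $\gamma_i\le0$ in all charts, then $V(t)=O((\log t)^d)$, contrary to (4). Let $a$ be the maximum of $\gamma_i/\alpha_i$ over all charts and all indices with $\alpha_i>0$. Then $0<a<2$. Call an index *critical* if $\gamma_i=a\alpha_i$. Critical indices have $\alpha_i>0$, and all other indices have $\gamma_i<a\alpha_i$. Let $b+1$ be the largest number of critical indices in one chart. We have

$$\int_{\langle\alpha,\ell\rangle\le\log t}e^{\langle\gamma,\ell\rangle}d\ell=t^a\int_{\langle\alpha,\ell\rangle\le\log t}\exp\Big\{-a\big(\log t-\langle\alpha,\ell\rangle\big)-\sum_i(a\alpha_i-\gamma_i)\ell_i\Big\}d\ell.\tag{6}$$

If the chart has no critical index, this is $O(t^a)$. If it has $\nu\ge1$ critical indices, integrating first in one of them shows that (6) has order $t^a(\log t)^{\nu-1}$. This proves (2).

The supremum of the volumes of ellipsoids in $\Lambda_t$ is subanalytic in $t$ and at most $V(t)$. By (S2),

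$$|E|\le Ct^a\qquad\text{for every ellipsoid }E\subset\Lambda_t.\tag{7}$$

Hence $u\le Cp^a$, and $\beta_i\le a\alpha_i$ for every index. We now distinguish three cases.

*Case 1: some chart with $b+1$ critical indices has a critical index $i$ with $\beta_i<a\alpha_i$.*

Consider the part of this chart where the non-critical $\ell_j$ are at most $1$, where $\alpha_i\ell_i\ge\frac12\log t$, and where

$$\log t-C-1\le\langle\alpha,\ell\rangle\le\log t-C.$$

For large $t$ it has volume of order $t^a(\log t)^b$, and on it $p\le t$ and $u\le t^{a-\delta}$. Thus $A_t=\{p\le t,\ u\le t^{a-\delta}\}$ has volume at least $cV(t)$.

If $E\subset A_t$ is an ellipsoid, choose $\xi\in E$ with $2p(\xi)\ge\sup_Ep$. Then $|E|\le u(\xi)\le t^{a-\delta}$. So (B) holds.

*Case 2: Case 1 fails, and $b=0$.*

Now $\beta_i=a\alpha_i$ for every critical index of every chart. Multiplying the volume element by $(p^a/u)^\delta$ therefore changes only non-critical exponents, and for small $\delta$ these remain non-critical. By (6),

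$$\int_{\Lambda_t}(p^a/u)^\delta\,d\xi\le Ct^a.$$

The set where $p^a\le t^a/\sqrt s$ has volume at most $Ct^a/\sqrt s$. At any other point, $u\le t^a/s$ implies $p^a/u\ge\sqrt s$. Markov's inequality gives, with a new $\delta$,

$$|\{p\le t,\ u\le t^a/s\}|\le Cs^{-\delta}t^a,\qquad t,s\ge1.\tag{8}$$

The rest of $\Lambda_t$ is covered by the family $\mathcal E(t,s)$ of ellipsoids $E\subset\Lambda_{\kappa t}$ with $|E|\ge t^a/s$. Regard $\mathcal E(t,s)$ as a set of pairs $(\xi,M)$. By (S1), it has at most $k_0$ components, with $k_0$ independent of $t$ and $s$.

Let $\Gamma$ be one of these components. Lemma 2.1(ii) gives at most $Cs$ ellipsoids $F_i$, of volume at most $Cs^{2d}t^a$, such that the relatively closed sets $\Gamma_i=\{E\in\Gamma:E\subset F_i\}$ cover $\Gamma$. Since $\Gamma$ is connected, any two nonempty $\Gamma_i$ are joined by a chain in which consecutive sets intersect. If $\Gamma_i$ meets $\Gamma_j$, then $|F_i\cap F_j|\ge t^a/s$, so $F_j\subset C(s)F_i$ by Lemma 2.1(i). The chains have length at most $Cs$. Hence all members of $\Gamma$ lie in a single ellipsoid of volume at most $C'(s)t^a$.

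Let $R(s)$ be the infimum of those $R$ such that, for every $t\ge1$, the union of $\mathcal E(t,s)$ can be covered by $k_0$ ellipsoids of volume at most $Rt^a$. We have just shown that $R(s)$ is finite. It is also non-decreasing and subanalytic, so $R(s)\le Cs^C$ by (S2). Combining this with (8), and replacing $s$ by a power of $s$, we obtain (A).

*Case 3: Case 1 fails, and $b\ge1$.*

Take a chart whose critical indices are $1,\dots,b+1$. For $y\in(0,1]^{b+1}$, let $Q_y$ be the image under $\Phi$ of the set where $y_i/2<z_i<y_i$ for $i\le b+1$, and $1/2<z_i<1$ for the other indices. Put $\tau(y)=\prod y_i^{-\alpha_i}$. Then $|Q_y|\asymp\tau(y)^a$, and on $Q_y$ we have $p\asymp\tau(y)$ and $u\asymp\tau(y)^a$.

We first show that $Q_y$ contains an ellipsoid of volume $c\tau(y)^a$. Write $\tau=\tau(y)$, and let $h(y)$ be the supremum of the volumes of ellipsoids in $Q_y$. Each point of $Q_y$ lies in an ellipsoid of volume at least $c\tau^a$ contained in $\Lambda_{C\tau}$. By Lemma 2.1(ii) with $s=C(\log2\tau)^b$, the set $Q_y$ is covered by at most $2s$ ellipsoids of volume at most $C\tau^a(\log2\tau)^C$. Apply Lemma 2.1(iii) to the one that meets $Q_y$ in the largest volume. This gives

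$$h(y)\ge c\tau^a(\log2\tau)^{-C}.$$

The non-increasing subanalytic function $r\mapsto\inf\{h(y)/\tau(y)^a:\tau(y)\le r\}$ is thus at least $c(\log2r)^{-C}$. By (S2), it is bounded away from zero, as claimed.

Now let

$$Y_t=\{y\in(0,1]^{b+1}:\ 2^{-\alpha_1}t<\tau(y)\le t\},$$

and call $y$ dyadic if all its coordinates are integer powers of $2$. A dyadic point of $Y_t$ is determined by its last $b$ coordinates, and there are $J\asymp(\log t)^b$ such points. The corresponding sets $Q_y$ are disjoint. Choose in each of them an ellipsoid $\xi_j+M_j\mathbb B$ with $|\det M_j|=ct^a$.

It remains to prove (5). For $t,s\ge1$ and a matrix $M$ with $|\det M|=t^a/s$, put

$$S(t,M)=\{(y,\xi):\ y\in Y_t,\ \xi+M\mathbb B\subset Q_y\}.$$

This set has a bounded number of components. Let $\Gamma$ be one of them, and let $\Delta$ be the diameter of its projection to the $\xi$ variable, in the norm $|M^{-1}\cdot|$. The projection is connected, so $\Lambda_{Ct}$ contains at least $c\Delta$ disjoint translates of $M\mathbb B$. Hence

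$$\Delta\le Cs(\log2t)^b.$$

For fixed $s$, the supremum of $\Delta$ over $M$ and $\Gamma$ is subanalytic in $t$. By (S2), it is bounded by a number $\Delta(s)$ that does not depend on $t$.

Suppose a coordinate $y_i$ takes two values with ratio $r\ge1$ on $\Gamma$. By connectedness, $\Gamma$ contains at least $\log_2r$ points whose coordinates $y_i$ differ pairwise by a factor of at least $2$. Their sets $Q_y$ are disjoint, and hence so are their ellipsoids $\xi+M\mathbb B$. Comparing volumes gives

$$\log_2r\le(\Delta(s)+1)^d.$$

So the supremum of $r$ over $t,M,\Gamma,i$ is a finite subanalytic function of $s$. By (S2) again, it is at most $s^C$ for large $s$. Consequently, for large $s$, there are at most $C(\log s)^b$ dyadic $y\in Y_t$ for which $Q_y$ contains a translate of $M\mathbb B$.

If $\|M_i^{-1}M_j\|\le D$, then $\|M_j^{-1}M_i\|\le D^{d-1}$, because the determinant is $\pm1$. Thus $M_j\mathbb B\supset D^{1-d}M_i\mathbb B$. Taking for $M$ a small constant multiple of $D^{1-d}M_i$, we obtain (5). So (C) holds.

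*Flatness.* Clearly (A) implies that $p$ is flat. In case (C) put $A_t=\Lambda_t$. By (7), in both cases (B) and (C) we have $|A_t|\ge c_0V(t)$, while all ellipsoids in $A_t$ have volume $o(V(t))$.

Suppose $p$ were flat, and take $\eta=c_0/2$ in Definition 1.1. One of the $R$ convex sets would meet $A_t$ in volume at least $c_0V(t)/(2R)$. By John's theorem it lies in an ellipsoid of volume at most $CRV(t)$. Lemma 2.1(iii) would then give an ellipsoid in $A_t$ of volume at least $c(R)V(t)$, a contradiction. $\square$

## 3 A Fourier Estimate

Write $\widehat\rho(x)=\int e^{-i\langle x,\xi\rangle}\rho(\xi)\,d\xi$. We first show that if a subanalytic set contains no large ellipsoid, then the Fourier transform of its indicator is rarely large.

**Lemma 3.1.** Let $A$ range over a subanalytic family of bounded sets of positive volume. Suppose every ellipsoid in $A$ has volume at most $\omega|A|$. Then, for $0<\eta\le1$, the set $\Sigma=\{x:|\widehat{1_A}(x)|\ge\eta|A|\}$ satisfies

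$$|\Sigma|\le C\,\omega^{1/d}\eta^{-d-4}|A|^{-1},$$

where $C$ depends only on the family.

*Proof.* The set $\Sigma$ is compact, and we may assume $|\Sigma|>0$.

The first step is the stationary set argument of Basu et al. (2021). For $x\in\Sigma$ let

$$g(s)=|\{\xi\in A:|\langle x,\xi\rangle-s|\le1\}|.$$

Volumes in a subanalytic family are polynomials in subanalytic functions and their logarithms (Comte et al. (2000)). They are therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. It follows that the line splits into a bounded number of intervals on each of which $g$ is monotone. By the second mean value theorem,

$$2\sin1\cdot|\widehat{1_A}(x)|=\Big|\int g(s)e^{-is}ds\Big|\le C\sup g.$$

So there is an integer $s(x)$ such that the slab $H_x=\{\xi:|\langle x,\xi\rangle-s(x)|\le2\}$ satisfies $|A\cap H_x|\ge c\eta|A|$. We take the least such integer, so that $s(x)$ is measurable.

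Next we need the following fact, which is of the type studied by Gressman (2011). If $Z\subset\mathbb R^d$ is bounded with $|Z|>0$, and $x_1,\dots,x_d$ are independent and uniform on $Z$, then

$$\mathbb P\big(|\det(x_1,\dots,x_d)|\ge c_d|Z|\big)\ge(4d)^{-d}.\tag{9}$$

To prove it we use the normalization of Tyler (1987). The function $M\mapsto\mathbb E\log|Mx_1|$ on $SL_d(\mathbb R)$ is continuous and at least $\log\|M\|-C_Z$, so it has a minimizer. Replacing $Z$ by its image, we may assume that the minimizer is the identity. Differentiating there gives

$$\mathbb E\frac{\langle x_1,e\rangle^2}{|x_1|^2}=\frac1d\qquad\text{for every unit vector }e.$$

Hence $\langle x_1,e\rangle^2\ge|x_1|^2/(2d)$ with probability at least $1/(2d)$. Also, $|x_1|\le c|Z|^{1/d}$ has probability at most $1/(4d)$ if $c$ is small. Thus, with probability at least $1/(4d)$, the point $x_1$ is at distance at least $c|Z|^{1/d}$ from any given hyperplane through the origin. Applying this to $x_1,\dots,x_d$ in turn proves (9).

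For $\xi\in A$ put $Z_\xi=\{x\in\Sigma:\xi\in H_x\}$. The mean of $|Z_\xi|$ over $A$ is at least $c\eta|\Sigma|$. So $|Z_\xi|\ge c\eta|\Sigma|$ on a subset of $A$ of volume at least $c\eta|A|$. By (9) and Fubini's theorem,

$$\int_{\Sigma^d}1_{\{|\det(x_1,\dots,x_d)|\ge c\eta|\Sigma|\}}\,|A\cap H_{x_1}\cap\dots\cap H_{x_d}|\,dx_1\cdots dx_d\ge c\eta^{d+1}|A||\Sigma|^d.$$

Hence there is a parallelepiped $\Pi=H_{x_1}\cap\dots\cap H_{x_d}$ with

$$c\eta^{d+1}|A|\le|A\cap\Pi|\le|\Pi|\le\frac{C}{\eta|\Sigma|}.$$

The density of $A$ in $\Pi$ is at least $c\eta^{d+2}|A||\Sigma|$. Lemma 2.1(iii) now gives

$$\omega|A|\ge c\big(\eta^{d+2}|A||\Sigma|\big)^d\,\eta^{d+1}|A|,$$

which implies the assertion. $\square$

**Proposition 3.2.** For all large $t$ there is an even function $\rho$ with $0\le\rho\le1_{\Lambda_{Ct}}$ and $\int\rho\asymp V(t)$, such that $K=\widehat\rho/\int\rho$ satisfies

$$\int_{\mathbb R^d}K(x)^2e^{\lambda|K(x)|}dx\le\frac C{V(t)}.\tag{10}$$

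Here $\lambda=1$ if $p$ is flat, and $\lambda=c\log t$ if it is not.

*Proof.* By Plancherel's identity, any such $\rho$ has $\int K^2\le C/V(t)$. Also $|K|\le1$. In case (A) we can therefore take $\rho=1_{\Lambda_t}$.

In case (B) take $\rho=1_{A_t}$, and apply Lemma 3.1 with $\eta=1/\lambda$ and $\omega=Ct^{-\delta}$. The integral in (10) is at most

$$e\int K^2+e^\lambda|\Sigma|\le\frac C{V(t)}\big(1+e^\lambda\lambda^{d+4}t^{-\delta/d}\big).$$

This proves (10) with $\lambda=(\delta/2d)\log t$.

In case (C) fix a nonzero smooth function $\psi$ with $0\le\psi\le1_{\mathbb B}$. Let $\rho$ be the even part of $\sum_j\psi(M_j^{-1}(\xi-\xi_j))$. Then $\int\rho\asymp Jt^a\asymp V(t)$, and

$$|K|\le\frac FJ,\qquad\text{where}\quad F=\sum_jk_j,\quad k_j(x)=\frac{|\widehat\psi(M_j^{\top}x)|}{\widehat\psi(0)}\le1.$$

Put $D_{ij}=\|M_i^{-1}M_j\|\ge1$. In the variable $z=M_i^\top x$ we have $|M_j^\top x|\ge D_{ij}|\langle z,e\rangle|$ for some unit vector $e$. Since $\widehat\psi$ decays rapidly,

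$$\int k_ik_j\le Ct^{-a}D_{ij}^{-1}.$$

Define $F_i=\sum_jD_{ij}^{1/2}k_j$. By (5),

$$\int k_iF_i\le Ct^{-a}\sum_jD_{ij}^{-1/2}\le Ct^{-a}.\tag{11}$$

Again by (5), $F\le C(\log2D)^b+D^{-1/2}F_i$ for every $D\ge1$. At each point choose $D=(1+F_i)^2$. This gives

$$F\le C\log^b(2+F_i).$$

Since $F\le J$, $b\ge1$ and $J\asymp(\log t)^b$, we get

$$\frac{\lambda F}J\le\lambda\Big(\frac FJ\Big)^{1/b}\le\frac{C\lambda}{\log t}\log(2+F_i)\le\frac12\log(2+F_i),$$

provided $\lambda=c\log t$ with $c$ small. As also $F\le F_i$, it follows that for every $i$

$$Fe^{\lambda F/J}\le\min\{F_i,\ C\log^b(2+F_i)\}\,(2+F_i)^{1/2}\le CF_i.$$

Together with (11), this yields

$$\int K^2e^{\lambda|K|}\le\frac1{J^2}\sum_i\int k_iFe^{\lambda F/J}\le\frac C{Jt^a}.\qquad\square$$

## 4 Proof of the Main Results

By (2) and (4), $\int|\xi|^\delta p^{-2}d\xi<\infty$ for small $\delta$, and likewise for the sum over $\mathbb Z^d$. So the fields below have continuous versions, which we use.

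We need two standard inequalities (see Li and Shao (2001)). By Anderson's inequality, enlarging the covariance of a centered Gaussian field, in the sense of quadratic forms, can only decrease its small ball probability. By Šidák's inequality, the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

Write

$$\varphi(\varepsilon)=-\log\mathbb P\Big(\sup_T|X|\le\varepsilon\Big),\qquad\varepsilon_t=t^{a/2-1}(\log t)^{(b+\theta)/2}.$$

We shall prove that, for large $t$,

$$\varphi(c\varepsilon_t)\ge cV(t)\qquad\text{and}\qquad\varphi(C\varepsilon_t)\le CV(t).\tag{12}$$

When $\varepsilon\asymp\varepsilon_t$ we have $t\asymp(|\log\varepsilon|^{(b+\theta)/2}/\varepsilon)^{2/(2-a)}$. So (12) and (2) give Theorem 1.3(i).

We begin with the first inequality. The argument for the next lemma is due to Bilyk, Neumayer and Ullrich (2026).

**Lemma 4.1.** Let $K$ and $\lambda$ be as in Proposition 3.2, let $Y$ be the centered stationary Gaussian field with covariance $K$, and let $I$ be a fixed closed cube. Then, for large $t$,

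$$\mathbb P\Big(\sup_I|Y|\le\sqrt\lambda/4\Big)\le e^{-cV(t)}.$$

*Proof.* Put

$$U=e^{-\lambda/2}|I|^{-1}\int_I\cosh(\sqrt\lambda\,Y(x))\,dx.$$

Then $\mathbb EU=1$. By (10) and the inequality $\cosh v-1\le v^2e^{|v|}$,

$$\operatorname{Var}U=|I|^{-2}\int_I\int_I\big(\cosh(\lambda K(x-y))-1\big)\,dx\,dy\le\sigma^2:=\frac{C\lambda^2}{V(t)}.$$

Note that $\sigma\to0$. By Hölder's inequality, $\log U$ is a convex function of the path $Y$. Let $\Psi$ be the standard normal distribution function. By the inequality of Ehrhard (1983), the function

$$g(s)=\Psi^{-1}\big(\mathbb P(\log U\le s)\big)$$

is concave. Chebyshev's inequality gives $g(-4\sigma)\le-q$ and $g(4\sigma)\ge q$, where $q=\Psi^{-1}(3/4)$. Hence $g(s)\le qs/(4\sigma)$ for $s\le-4\sigma$.

The event in the lemma implies $\log U\le-\lambda/4$. Its probability is therefore at most $\Psi(-q\lambda/(16\sigma))\le e^{-cV(t)}$. $\square$

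Since $p^{-2}\ge ct^{-2}\rho$, the covariance of $X$ dominates that of $ct^{-1}V(t)^{1/2}Y$. Also $t^{-1}(\lambda V(t))^{1/2}\asymp\varepsilon_t$. Taking $I\subset T$ and using Anderson's inequality, we obtain the first half of (12).

For the second half we pass to a periodic field. A dilation does not change $a$, $b$ or $\theta$, so assume $T\subset[-1,1]^d$. For a finite signed measure $\mu$ put

$$\|\mu\|_*^2=\int|\widehat\mu(\xi)|^2p(\xi)^{-2}d\xi.$$

This is the variance of $\int X\,d\mu$. Take $\chi\in C_c^\infty((-\pi,\pi)^d)$ equal to $1$ on $[-1,1]^d$. If $\mu$ is supported in $[-1,1]^d$, then

$$\widehat\mu(\xi)=(2\pi)^{-d}\sum_{n\in\mathbb Z^d}\widehat\mu(n)\widehat\chi(\xi-n).$$

The Cauchy–Schwarz inequality and (1) give $\|\mu\|_*^2\le C\sum_n|\widehat\mu(n)|^2p(n)^{-2}$. So on $T$ the covariance of $X$ is dominated by that of $C\operatorname{Re}Z$, where

$$Z(x)=\sum_{n\in\mathbb Z^d}\frac{\zeta_n}{p(n)}e^{i\langle n,x\rangle},$$

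and the real and imaginary parts of the $\zeta_n$ are independent standard normal variables.

Let $Z'$ be the same series with $p(n)$ replaced by $\max\{p(n),t\}$. For $n\in\Lambda_t$, the density of $\zeta_n/p(n)$ is at least $(p(n)/t)^2$ times that of $\zeta_n/t$. The balls $n+\frac12\mathbb B$ have disjoint interiors, and lie in $\Lambda_{\kappa r}$ when $n\in\Lambda_r$. Therefore $\#(\Lambda_r\cap\mathbb Z^d)\le CV(\kappa r)$, and

$$\sum_{n\in\Lambda_t\cap\mathbb Z^d}\log\frac t{p(n)}=\int_1^t\#(\Lambda_r\cap\mathbb Z^d)\frac{dr}r\le CV(t).$$

Thus $\mathbb P(\|Z\|_\infty\le\varepsilon)\ge e^{-CV(t)}\,\mathbb P(\|Z'\|_\infty\le\varepsilon)$ for every $\varepsilon$. It is enough to prove

$$\mathbb P(\|Z'\|_\infty\le C\varepsilon_t)\ge e^{-CV(t)}.\tag{13}$$

Call an ellipsoid *thick* if all its semi-axes are at least $1$. Let $f$ be a trigonometric polynomial with frequencies in a thick ellipsoid $E=\xi+M\mathbb B$. Bernstein's inequality, applied along lines to $e^{-i\langle\xi,x\rangle}f(x)$, gives

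$$\big||f(x)|-|f(y)|\big|\le|M^\top(x-y)|\,\|f\|_\infty.$$

A maximal $\frac12$-separated subset of $[0,2\pi]^d$ for the norm $|M^\top\cdot|$ has at most $C|E|$ points, by a volume comparison. The maximum of $|f|$ over these points is at least $\|f\|_\infty/2$.

Suppose now that $\mathbb Z^d$ is partitioned into blocks, the $j$-th of which lies in a thick ellipsoid $E_j$. Let $\sigma_j^2$ be the sum of $\max\{p(n),t\}^{-2}$ over this block. Apply Šidák's inequality to the real and imaginary parts of the blocks of $Z'$ at the points just chosen. For any numbers $h_j\ge2$ we get

$$\mathbb P\Big(\|Z'\|_\infty\le4\sum_jh_j\sigma_j\Big)\ge\exp\Big(-C\sum_j|E_j|e^{-h_j^2/2}\Big).\tag{14}$$

Put $S_0=\mathbb Z^d\cap\Lambda_t$ and $S_k=\mathbb Z^d\cap(\Lambda_{2^kt}\setminus\Lambda_{2^{k-1}t})$ for $k\ge1$.

Suppose first that $\theta=1$. We use the $S_k$ as blocks, in the manner of Belinsky (1998) and Dunker et al. (1999). By (4), $S_k$ lies in a ball of radius $(2^kt)^C$. Also

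$$\sigma_k^2\le C(2^kt)^{a-2}\log^b(2^kt).$$

Take $h_k=C'\log^{1/2}(2^kt)$ with $C'$ large. The right side of (14) is then bounded below by a positive constant. Since $a<2$, we have $\sum h_k\sigma_k\le C\varepsilon_t$. This proves (13).

Suppose next that $\theta=0$, so that (A) holds. We claim that, for $r,s\ge1$, all but at most $Cs^{-\delta}r^a$ points of $\mathbb Z^d\cap\Lambda_r$ are covered by at most $k_0$ thick ellipsoids of volume at most $Csr^a$.

To see this, apply (A) to $\Lambda_{\kappa r}$. For all but $Cs^{-\delta}r^a$ of the lattice points $n\in\Lambda_r$, at least half of the ball $n+\frac12\mathbb B$ is covered. One of the ellipsoids, say $E$, then covers a fraction at least $1/(2k_0)$ of this ball. By Lemma 2.1(i), a fixed dilate $CE$ contains $n$ and is thick. The claim follows.

Apply the claim with $r=2^kt$ and $s=2^l$, $l=0,1,\dots$. Every point of $S_k$ is covered for large $l$. Split $S_k$ according to the least $l$ for which a point is covered, and then according to the first ellipsoid that covers it. For each pair $(k,l)$ this gives at most $k_0$ blocks, with

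$$\sigma_j^2\le C2^{-\delta l}(2^kt)^{a-2},\qquad|E_j|\le C2^{l+ak}t^a.$$

Take $h_j=2+k+l$. Then

$$\sum_jh_j\sigma_j\le Ct^{a/2-1}=C\varepsilon_t,\qquad\sum_j|E_j|e^{-h_j^2/2}\le Ct^a.$$

So (14) gives (13) again. This completes the proof of Theorem 1.3(i).

We now turn to the operator $P(\partial)$. From here on $p=\widetilde P$, and $G$ is a regular fundamental solution.

**Lemma 4.2.** Let $I\subset\Omega$ be a closed cube.

(i) If $f\in L^2(\Omega)$ and $P(\partial)f=\mu$ in $\Omega$, where $\mu$ is a finite signed measure supported in $I$, then $\|\mu\|_*\le C\|f\|_P$.

(ii) If $\int p^{-2}<\infty$, then $G$ is locally square integrable, and $\|G*\mu\|_{L^2(\Omega)}\le C\|\mu\|_*$ for every finite signed measure $\mu$ on $\overline\Omega$.

*Proof.* (i) Extend $f$ by zero, and take $\psi\in C_c^\infty(\Omega)$ equal to $1$ on $I$. Then $\mu=\psi\cdot P(\partial)f$ on $\mathbb R^d$. Since $|P(i\xi)|\le p(\xi)$, inequality (1) gives

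$$\frac{|\widehat\mu(\xi)|}{p(\xi)}\le C\int|\widehat\psi(\eta)|(1+|\eta|)^L|\widehat f(\xi-\eta)|\,d\eta.$$

By Young's inequality, $\|\mu\|_*\le C\|f\|_{L^2(\Omega)}$. The same bound applies to $f-h$ whenever $P(\partial)h=0$.

(ii) Take $\chi\in C_c^\infty$ equal to $1$ near $\overline\Omega-\overline\Omega$. Then $G*\mu=(\chi G)*\mu$ on $\Omega$, and $|\widehat{\chi G}|\le C/p$. Both assertions follow from Plancherel's identity. $\square$

Suppose $\int p^{-2}=\infty$. Let $\mu_k$ be smooth probability densities in $I$ that shrink to a point. The functions $G*\mu_k$ are smooth on $\mathbb R^d$, so their restrictions belong to $\mathcal M_P$. By Fatou's lemma, $\|\mu_k\|_*\to\infty$. Lemma 4.2(i) shows that $\mathcal M_P$ is unbounded.

Suppose finally that $\int p^{-2}<\infty$. Let $H$ be either $L^2(\Omega)$, or the orthogonal complement in $L^2(\Omega)$ of the solutions of $P(\partial)h=0$. Let $\mathcal T\mu$ be the orthogonal projection of $(G*\mu)|_\Omega$ onto $H$. Put

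$$\mathcal K=\{\mathcal T\mu:\ \mu\text{ a non-negative measure on }\Omega\text{ of mass at most }1\}.$$

For the first choice of $H$, this is the class of mixtures. For the second, it is the projection of $\mathcal M_P$, because $f-G*\mu$ solves the homogeneous equation when $P(\partial)f=\mu$. In both cases, Theorem 1.2 is a statement about the entropy of $\mathcal K$ in $H$.

Let $\delta_x$ be the point mass at $x$. The map $x\mapsto\mathcal T\delta_x$ is continuous on $\overline\Omega$. Consider the Gaussian field

$$B(x)=\int_\Omega\mathcal T\delta_x\,dW,\qquad x\in\overline\Omega.$$

For finitely supported $\mu$, the variance of $\int B\,d\mu$ is $\|\mathcal T\mu\|^2$. By Lemma 4.2, the covariance of $B$ is dominated by that of $CX$ on $\overline\Omega$, and dominates that of $cX$ on $I$. In particular $B$ has a continuous version. By Anderson's inequality and Theorem 1.3(i), $B$ satisfies (3) on $\overline\Omega$.

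Apply this with $H=L^2(\Omega)$ to the operator $P(-\partial)$ and its regular fundamental solution $G(-\,\cdot)$. The weight is unchanged, and $B=B_P$. This proves Theorem 1.3(ii).

To obtain the entropy, define $\mathcal S:H\to C(\overline\Omega)$ by $(\mathcal Sh)(x)=\langle h,\mathcal T\delta_x\rangle$. The image $\mathcal H$ of the unit ball under $\mathcal S$ is the unit ball of the reproducing kernel Hilbert space of $B$. By Kuelbs and Li (1993) and Li and Linde (1999), for $0<a<2$ and real $r$,

$$-\log\mathbb P(\|B\|_\infty\le\varepsilon)\asymp\varepsilon^{-\frac{2a}{2-a}}|\log\varepsilon|^{\frac{2r}{2-a}}\quad\Longleftrightarrow\quad\log N(\varepsilon,\mathcal H,\|\cdot\|_\infty)\asymp\varepsilon^{-a}|\log\varepsilon|^r.$$

By (3), both statements hold with $r=b+\theta a/2$.

The adjoint of $\mathcal S$ is $\mathcal T$. Let $\widetilde{\mathcal K}$ be the image under $\mathcal T$ of the signed measures on $\overline\Omega$ of total variation at most one. The duality theorem of Artstein et al. (2004) gives

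$$c\log N(C\varepsilon,\mathcal H,\|\cdot\|_\infty)\le\log N(\varepsilon,\widetilde{\mathcal K},\|\cdot\|_H)\le C\log N(c\varepsilon,\mathcal H,\|\cdot\|_\infty).$$

Finally, $\mathcal K\subset\widetilde{\mathcal K}\subset\overline{\mathcal K-\mathcal K}$, so

$$N(\varepsilon,\mathcal K,\|\cdot\|_H)\le N(\varepsilon,\widetilde{\mathcal K},\|\cdot\|_H)\le N(\varepsilon/3,\mathcal K,\|\cdot\|_H)^2.$$

Hence $\log N(\varepsilon,\mathcal K,\|\cdot\|_H)\asymp\varepsilon^{-a}|\log\varepsilon|^{b+\theta a/2}$, and Theorem 1.2 is proved. $\square$

## 5 Some Remarks

Flatness is usually easy to decide. A weight is flat if $\Lambda_t$ lies in one convex set of volume $O(V(t))$. It is not flat if all ellipsoids in $\Lambda_t$ have volume $o(V(t))$, by the last step in the proof of Theorem 2.2. In particular, it is never flat when $b\ge1$.

For multiple monotonicity in each variable, $P(\partial)=\pm\partial_1^{m_1}\cdots\partial_d^{m_d}$ with all $m_i\ge1$, we have $\widetilde P\asymp\prod(1+|\xi_i|)^{m_i}$. Then $a=1/\min m_i$, and $b+1$ is the number of indices that attain the minimum. If only $m_1$ does, then all but a small fraction of $\Lambda_t$ lies in a box $\{|\xi_1|\le Ct^a,\ |\xi_i|\le R\text{ for }i\ge2\}$. So $\theta=0$ exactly when $b=0$. For $d=1$ and $m_1=m+1$ we get the order $\varepsilon^{-1/(m+1)}$ found by Gao (2008), whose class in addition allows the measure to blow up at one endpoint.

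For the heat and Airy operators, the weights are comparable to

$$1+\xi_1^2+|\xi_2|\qquad\text{and}\qquad1+\xi_1^2+|\xi_2-\xi_1^3|.$$

These differ by a volume preserving change of variables, so $a=3/2$ and $b=0$ for both. The first weight is flat. For the second, taking third differences of $\xi_2-\xi_1^3$ along segments shows that a convex subset of $\Lambda_t$ has width $O(t^{1/3})$ in the $\xi_1$ direction. Its area is therefore $O(t^{4/3})$, and $\theta=1$. The orders in (3) are $\varepsilon^{-6}$ and $\varepsilon^{-6}|\log\varepsilon|^3$. The first agrees with the rate for the stochastic heat equation in Athreya et al. (2021).

As a larger family, let $P$ be non-elliptic and of principal type, of order $m\ge2$. That is, its principal part $P_m$ has a nonzero real root, and $\nabla P_m\ne0$ away from the origin. Then $\widetilde P\asymp|P_m|+(1+|\xi|)^{m-1}$, and polar coordinates give

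$$V(t)\asymp\int_0^{t^{1/(m-1)}}r^{d-1}\min\{1,tr^{-m}\}\,dr.$$

If $m>d$, this integral is concentrated on $r=O(t^{1/m})$, and the weight is flat. If $m=d$, then $a=b=1$.

If $m<d$, put $r=t^{1/(m-1)}$, so that $V(t)\asymp r^{d-1}$, and assume that the cone $\{P_m=0\}$ is not a hyperplane. The cone is smooth and analytic away from the origin, and $d\ge3$. It therefore has a compact piece of positive area that meets every hyperplane in area zero. A fixed fraction of $\Lambda_t$ consists of the unit neighborhood of this piece dilated by $cr$. A convex subset of $Cr\mathbb B$ of volume $O(r^{d-1})$ lies within $o(r)$ of a hyperplane, so it covers only $o(V(t))$ of this neighborhood. Hence $\theta=1$. Altogether,

$$\log N(\varepsilon,\mathcal M_P,\|\cdot\|_P)\asymp\begin{cases}\varepsilon^{-d/m},&m>d,\\[2pt] \varepsilon^{-1}|\log\varepsilon|^{3/2},&m=d,\\[2pt] \big(\varepsilon^{-1}|\log\varepsilon|^{1/2}\big)^{\frac{d-1}{m-1}},&\frac{d+1}2<m<d,\ \{P_m=0\}\text{ not a hyperplane}.\end{cases}$$

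The known order for bivariate distribution functions is thus one instance of a transition that occurs whenever the order of such an operator equals the dimension.

The bound on the mass in the definition of $\mathcal M_P$ can be replaced by a bound on the function. Assume $\int\widetilde P^{-2}<\infty$, and let $\Omega'\supset\overline\Omega$ be bounded and open. Consider the functions $f\in L^2(\Omega')$ with $P(\partial)f\ge0$ in $\Omega'$ and $\|f\|_{L^1(\Omega')}\le1$. Testing against a cutoff function bounds the mass of $P(\partial)f$ on $\Omega$. Conversely, the mixtures $G*\mu$ are bounded in $L^1(\Omega')$. Modulo solutions of the homogeneous equation, the restrictions to $\Omega$ therefore lie between two multiples of $\mathcal M_P$, and their entropy has the same order.

Finally, the results concern orders of magnitude, and entropy only in $L^2$. They do not cover systems of several inequalities, or spectral densities that fail condition (1).
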